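# The Price of Leaky Side Information in Conditional Meta-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional meta-learning maps a task's side information to a bias vector and then trains around that bias on $n$ points. If a linear conditioning function lands within distance $V$ of the target vectors, a convex meta-algorithm attains excess risk of order $V/\sqrt n$. This guarantee assumes that the side information is independent of the training set, given the task. We ask what happens when the side information has seen the training set. For a fixed conditioning function, the known bound survives unchanged. To learn one, a single clean query point per training task is sufficient, whereas without it no method beats independent task learning in the worst case. Our main result is that the remaining price is computational. For the absolute loss, under the Learning With Errors assumption, no polynomial-time meta-learner attains $V/n^{\delta}$ for any $\delta>0$, however many clean points it receives. We also give two ways around this barrier. For smooth losses, first-order MAML attains the minimax rate. For all Lipschitz convex losses, a second draw of the side information restores a convex meta-problem.

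## 1 Introduction

In biased regularization, each task is solved by shrinking its weight vector towards a bias learned from other tasks. Denevi, Pontil and Ciliberto [1] let this bias be a function $\tau(s)$ of side information $s$. They proved that the excess risk is at most of order $V/\sqrt n$, where $V$ is the root mean squared distance between $\tau(s)$ and the target vector. They also showed that stochastic gradient descent on a convex surrogate learns a function with this performance.

Their analysis, like that of the follow-up work [2], requires $s$ and the training set $Z$ to be independent given the task. Remark 2 of [1] points out this restriction and suggests splitting the data. Splitting, however, is possible only if the learner computes $s$ itself. A user profile may have been built from the very ratings on which we train, and a task embedding may come from a model that has already seen $Z$. We call such side information *leaky*. Does the advantage of conditioning survive leakage, and can it still be obtained efficiently?

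Earlier work addresses neighbouring questions. Wang et al. [3] condition on the training set itself, through a validation objective that is non-convex in general. The train-validation split has been analyzed for an unconditional bias and the squared loss, where the validation objective is convex [4, 5]. First-order MAML [6, 7] has convergence guarantees as an optimizer of Moreau envelopes [8], but these do not concern within-task sampling error. Generalization bounds for data-dependent hypothesis sets [9] assume stability, which leaky side information need not have. Cryptographic barriers to data reuse are known in adaptive data analysis [10], where they arise from an interactive adversary. To our knowledge, neither the statistical nor the computational cost of leakage has been determined for conditional meta-learning.

**Contributions and organization.** In Sec. 2 we introduce the setting. In Sec. 3 we show that the rate $V/\sqrt n$ survives arbitrary leakage, provided each training task has one clean point. In Sec. 4 we prove that polynomial-time methods can lose essentially the whole factor $1/\sqrt n$. In Sec. 5 we give two efficient meta-algorithms. Sec. 6 concludes, and the longer proofs are in the appendix. The table summarizes the worst-case picture when many tasks are available.

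| Extra data per training task | Lipschitz convex loss | Smooth loss ($\beta RB=O(L)$) |
|---|---|---|
| None | No gain over independent learning (Thm. 4) | Same |
| One or more clean points | $V/\sqrt n$ is attainable (Thm. 3), but $V/n^\delta$ is not in polynomial time (Thm. 5) | $V/\sqrt n$ by first-order MAML (Thm. 6) |
| A second draw of $s$ | $V/\sqrt n$ by a convex method (Thm. 7) | Same |

## 2 Conditional meta-learning with leaky side information

**Inner algorithm.** A task $\mu$ is a distribution of pairs $(x,y)\in\mathbb R^d\times\mathbb R$. Its risk is $\mathcal R_\mu(w)=\mathbb E\,\ell(\langle x,w\rangle,y)$, with minimizer $w_\mu$. We write $\mathcal R_Z$ for the empirical risk on a dataset $Z$ of $n$ points. As in [1], the inner algorithm is

$$A(\theta,Z)=\operatorname*{argmin}_{w\in\mathbb R^d}\ \mathcal R_Z(w)+\frac\lambda2\|w-\theta\|^2 .$$

It is a proximal map, hence $1$-Lipschitz in $\theta$.

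**Leaky environments.** An environment $\rho$ is a joint law of $(\mu,s,Z)$ under which $Z\sim\mu^n$ given $\mu$. We allow any dependence between $s$ and $Z$. The environment is *clean* if they are independent given $\mu$. For a conditioning function $\tau$, set

$$\mathcal E_\rho(\tau)=\mathbb E\,\mathcal R_\mu\big(A(\tau(s),Z)\big),\qquad \mathcal E_\rho^*=\mathbb E\,\mathcal R_\mu(w_\mu),\qquad \mathrm{Var}_\rho(\tau)^2=\mathbb E\|w_\mu-\tau(s)\|^2 .$$

We consider functions $\tau_M(s)=M\Phi(s)$, for a known feature map $\Phi$ with values in $\mathbb R^k$. An intercept can be absorbed into $\Phi$.

**Assumption 1.** The loss $\ell(\cdot,y)$ is convex and $L$-Lipschitz, and $\mathbb E|\ell(0,y)|<\infty$. Moreover, $\|x\|\le R$ and $\|\Phi(s)\|\le1$.

Let $\mathcal P(V,B)$ be the set of environments for which some $M_*$ satisfies $\|M_*\|_F\le B$ and $\mathrm{Var}_\rho(\tau_{M_*})\le V$. Our upper bounds take $V,B>0$ as known.

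**Meta-learners.** A meta-learner observes $(s_t,Z_t)$ for $T$ independent training tasks. With each task it receives $m\ge0$ *query points*, drawn from $\mu_t$ independently of $(s_t,Z_t)$ given $\mu_t$. It then receives $(s,Z)$ for a new task, without query points, and predicts a value $\hat y$ at a fresh input $x$. Its excess risk is $\mathbb E\,\ell(\hat y,y)-\mathcal E^*_\rho$.

Our lower bounds hold for arbitrary predictions. Our algorithms all predict $\langle x,A(\tau_{\hat M}(s),Z)\rangle$ for a learned matrix $\hat M$. For comparison, in clean environments of $\mathcal P(V,B)$ the meta-algorithm of [1] needs no query points and has excess risk at most

$$\frac{2LRV}{\sqrt n}+\frac{LRB}{\sqrt T}. \tag{1}$$

For lower bounds we use the losses $\ell_\nu(t,y)=h_\nu(t-y)$, where $h_\nu(u)=u^2/(2\nu)$ if $|u|<\nu$ and $h_\nu(u)=|u|-\nu/2$ otherwise. Thus $\ell_0$ is the absolute loss. For $\nu>0$, $\ell_\nu$ is the Huber loss, whose derivative is $1/\nu$-Lipschitz. In both cases $L=1$.

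**Remark 1** (Datasets as side information). All our upper bounds cover the case $s=Z$, which [1] excludes.

## 3 The advantage of conditioning under leakage

The stability argument of [1] fails when the bias depends on $Z$. We replace it with deviation bounds centred at a point that does not depend on $Z$. They adapt standard localization and gradient-concentration arguments [11, 12] and are proved in App. A.

**Lemma 1** (Localized deviations). *Let Asm. 1 hold. Fix $\mu$ and $u\in\mathbb R^d$. Let $Z\sim\mu^n$, and let $w$ be a random vector that depends on $Z$ in any way.*

*(a) For every $c>0$,*
$$\mathbb E[\mathcal R_\mu(w)-\mathcal R_Z(w)]\le c\,\mathbb E\|w-u\|^2+\frac{L^2R^2}{cn}.$$

*(b) If $\ell(\cdot,y)$ has a $\beta$-Lipschitz derivative and $\mathbb E\|w-u\|^4\le r^4$, then*
$$\big(\mathbb E\|\nabla\mathcal R_\mu(w)-\nabla\mathcal R_Z(w)\|^2\big)^{1/2}\le\frac{5LR+4\beta R^2r}{\sqrt n}.$$

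**Theorem 2** (Fixed conditioning function). *Let Asm. 1 hold. For every environment and every $\tau$ with $\mathrm{Var}_\rho(\tau)\le V$, the choice $\lambda=2LR/(V\sqrt n)$ gives*
$$\mathcal E_\rho(\tau)-\mathcal E_\rho^*\le\frac{2LRV}{\sqrt n}.$$

**Proof.** Let $w=A(\tau(s),Z)$. Strong convexity of the inner objective gives
$$\mathcal R_Z(w)+\tfrac\lambda2\|w-w_\mu\|^2\le\mathcal R_Z(w_\mu)+\tfrac\lambda2\|w_\mu-\tau(s)\|^2 .$$
Condition on $\mu$ and apply Lemma 1(a) with $u=w_\mu$ and $c=\lambda/2$. Adding the two inequalities cancels $\|w-w_\mu\|^2$, and leaves an excess risk of at most $\lambda V^2/2+2L^2R^2/(\lambda n)$. ∎

This is the bound of [1, Thm. 1], with the same constant and without the independence assumption. Taking $\tau\equiv0$ shows that independent task learning (ITL) attains $2LR(V+B)/\sqrt n$ on $\mathcal P(V,B)$.

Leakage does matter when $\tau$ is learned, since a learned function can use $s$ to fit $Z$ without being close to $w_\mu$. One query point is enough to prevent this.

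**Theorem 3** (One query point suffices). *Let Asm. 1 hold, $\rho\in\mathcal P(V,B)$ and $\lambda=2LR/(V\sqrt n)$. Given one query point $(x_t',y_t')$ per task, let $\hat M$ minimize*
$$\frac1T\sum_{t=1}^T\ell\big(\langle x'_t,A(\tau_M(s_t),Z_t)\rangle,y'_t\big)$$
*over $\|M\|_F\le B$. Then*
$$\mathbb E\,\mathcal E_\rho(\tau_{\hat M})-\mathcal E^*_\rho\le\frac{2LRV}{\sqrt n}+3LRB\sqrt{\frac{n+1}{T}}.$$

The proof is in App. A. The next result, proved in App. B, shows that query points cannot be dispensed with.

**Theorem 4** (Statistical lower bounds). *Let $d=R=1$ and $\ell=\ell_\nu$. There is a feature map with $k=2$ such that the following hold for every meta-learner.*

*(i) If $\nu\le B$, some $\rho\in\mathcal P(0,B)$ forces an excess risk of at least $B/(200\sqrt{n+mT})$.*

*(ii) If $\nu\le V\sqrt n$, some $\rho\in\mathcal P(V,B)$ forces an excess risk of at least $V/(200\sqrt n)$.*

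**Leaky vs clean environments.** For $m=0$, part (i) matches the ITL rate for every $T$, even though some conditioning function predicts $w_\mu$ exactly. Hence neither the meta-algorithm of [1] nor any other satisfies (1) under leakage without additional data. In this example, the $nT$ training points say nothing about which conditioning function is correct.

## 4 The computational price of leakage

The objective in Thm. 3 is non-convex. We now show that, under a standard assumption, it has no efficient substitute.

**Assumption 2** (Learning With Errors, LWE [13]). For a security parameter $\kappa$, there are a polynomially bounded, efficiently computable modulus $q\ge4$ and an efficiently samplable noise law on $\mathbb Z\cap[-q/8,q/8]$ with the following property. Let $v$ be uniform in $\mathbb Z_q^\kappa$. Consider independent pairs $(a,\langle a,v\rangle+\xi \bmod q)$, with $a$ uniform in $\mathbb Z_q^\kappa$ and $\xi$ drawn from the noise law. No probabilistic polynomial-time algorithm distinguishes them from uniform pairs with non-negligible advantage.

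This is decisional LWE with polynomial modulus, with the usual Gaussian noise truncated.

**Theorem 5** (Hardness under leakage). *Let Asm. 2 hold. Fix $\delta>0$ and $\nu\in\{0,1/2\}$, and let $\ell=\ell_\nu$, $R=\sqrt2$, $V=2$ and $n=\kappa^{\lceil2/\delta\rceil}$. There are environments $\rho_v\in\mathcal P(V,B)$, indexed by $v\in\mathbb Z_q^\kappa$, with $d$, $k$ and $B$ polynomial in $n$, for which the following holds.*

*Consider any probabilistic polynomial-time meta-learner, which may request as many training tasks and query points as its running time permits. For all large $\kappa$, its excess risk on $\rho_v$, averaged over $v$, is at least*
$$LRV\,n^{-\delta}.$$
*Moreover, the side information in $\rho_v$ depends on $Z$ only through its inputs.*

The proof is in App. C, and its idea is as follows. The good conditioning function gives every coordinate of $w_\mu$ except the first, which holds a sign. Each other coordinate carries a one-sided constraint, and the sign determines which constraints are nearly tight. On coordinates absent from $Z$, the side information gives the value in the clear. On coordinates present in $Z$, it gives the slack of the constraint only in encrypted form. A linear conditioning function can evaluate these slacks, but an efficient learner cannot find it. Query points do not help, because they reveal only the positions of the constraints.

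**Efficient vs unrestricted meta-learners.** On the same environments, Thm. 3 attains $O(V/\sqrt n)$ with one query point and polynomially many tasks. The exponent in Thm. 5 is also sharp. Indeed, stochastic gradient descent on the convex query loss of $\tau_M(s)$ itself attains $LRV+LRB/\sqrt T$, with no within-task training. In the worst case, an efficient method therefore gains no power of $n$ over this baseline.

**The role of leakage.** Keep the law of $(\mu,s)$ in $\rho_v$, but replace $Z$ with a fresh sample. The environment becomes clean, and (1) is attained by a convex method. Thus the hardness is caused by the dependence between $s$ and $Z$ alone.

## 5 Efficient meta-algorithms

Both algorithms below solve one inner problem per task and perform $O(d(k+m))$ further operations. As in [1], we treat the strongly convex inner problem as exactly solvable. Both start from $M_1=0$ and return a matrix $\hat M$ chosen uniformly from $M_1,\dots,M_T$. The proofs are in App. D.

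**Smooth losses.** The first algorithm is first-order MAML [6, 7] with a proximal inner step.

> **Algorithm 1.** For $t=1,\dots,T$:
> 1. Compute $\theta_t=M_t\Phi(s_t)$ and $w_t=A(\theta_t,Z_t)$.
> 2. Let $g_t$ be the average gradient at $w_t$ of the losses on the $m$ query points.
> 3. Let $M_{t+1}$ be the projection of $M_t-\gamma g_t\Phi(s_t)^\top$ onto $\{\|M\|_F\le B\}$.

**Theorem 6** (Smooth losses). *Let Asm. 1 hold, and let $\ell(\cdot,y)$ have a $\beta$-Lipschitz derivative. Let $\rho\in\mathcal P(V,B)$ with $V\le B$, and let $1\le m\le n$. Set*
$$\Lambda=LR+4\beta R^2B,\qquad \bar V^2=V^2+\frac{B^2}{T},\qquad \lambda=\frac{4\Lambda}{\bar V\sqrt n},\qquad \gamma=\min\Big\{\frac1{2\lambda},\frac{B\sqrt m}{LR\sqrt T}\Big\}.$$
*Then Alg. 1 satisfies*
$$\mathbb E\,\mathcal E_\rho(\tau_{\hat M})-\mathcal E_\rho^*\le\frac{8\Lambda V}{\sqrt n}+\frac{9\Lambda B}{\sqrt{mT}}.$$

The proof uses no convexity of the transfer risk in $M$. It compares the query gradient directly with the training gradient $\lambda(\theta_t-w_t)$.

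**Upper vs lower bounds.** Take $R=1$, the Huber loss with $\nu=B$, and $B/\sqrt n\le V\le B$. Use Alg. 1 when $mT\ge n$, and ITL otherwise. Together with Thm. 4, this shows that for $0\le m\le n$ the minimax excess risk, over feature maps and environments, is

$$\Theta\Big(\frac V{\sqrt n}+\frac B{\sqrt{n+mT}}\Big).$$

Furthermore, Thm. 5 with $\nu=1/2$ shows that no efficient method can make the dependence of $\Lambda$ on $B$ subpolynomial.

**A second view.** Suppose now that each training task has no query points, but comes with a second draw $s_t'$ of its side information. That is, given $\mu_t$, the variable $s'_t$ is distributed as $s_t$ and is independent of $(s_t,Z_t)$. When $s=Z$, it is a second dataset. Nothing extra is needed for the test task.

We add a conditional variance penalty, in the spirit of [14], to the surrogate of [1]:

$$\mathcal L(M)=\min_w\Big\{\mathcal R_Z(w)+\frac\lambda2\|w-\tau_M(s)\|^2\Big\}+\frac\lambda4\|\tau_M(s)-\tau_M(s')\|^2 .$$

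This function is convex. The following algorithm takes stochastic gradient steps of size $1/(8\lambda)$ on it.

> **Algorithm 2.** For $t=1,\dots,T$:
> 1. Compute $\theta_t=M_t\Phi(s_t)$, $\theta_t'=M_t\Phi(s'_t)$ and $w_t=A(\theta_t,Z_t)$.
> 2. Let $H_t=(\theta_t-w_t)\Phi(s_t)^\top+\frac12(\theta_t-\theta'_t)(\Phi(s_t)-\Phi(s_t'))^\top$.
> 3. Set $M_{t+1}=M_t-H_t/8$.

**Theorem 7** (Two views). *Let Asm. 1 hold and $\rho\in\mathcal P(V,B)$. Set $\tilde V^2=V^2+4B^2/T$ and $\lambda=3LR/(\tilde V\sqrt n)$. Then Alg. 2 satisfies*
$$\mathbb E\,\mathcal E_\rho(\tau_{\hat M})-\mathcal E^*_\rho\le\frac{6LRV}{\sqrt n}+\frac{12LRB}{\sqrt{nT}}.$$

**Second view vs query points.** Terms of order $(nT)^{-1/2}$ are known for an unconditional bias [15]. Here the rate holds under arbitrary leakage and without smoothness. In particular, Thm. 7 applies to the environments of Thm. 5. There, one more draw of the side information per task achieves what no polynomial amount of clean labelled data can achieve efficiently.

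## 6 Conclusion

Leakage leaves the guarantee for a good conditioning function intact, but it changes what is needed to find one. Query points solve the statistical problem. For non-smooth losses they do not solve the computational one, whereas a second draw of the side information solves both.

Two questions remain open. First, for non-smooth losses with one query point, our upper and lower bounds differ by a factor $\sqrt n$ in the term depending on $T$. Second, our lower bounds use side information that is not a function of $Z$ alone. We do not know whether one query point suffices for efficient learning with the absolute loss when $s=Z$.

# Appendix

App. A contains the deviation bounds and the proof of Thm. 3. App. B proves Thm. 4, App. C proves Thm. 5, and App. D analyzes the two meta-algorithms. Throughout, $\varepsilon,\varepsilon',\varepsilon_i,\varepsilon_i'$ are independent uniform signs.

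## A Deviation bounds

The following lemma combines symmetrization with the contraction argument of Maurer [16]. We include its proof for completeness.

**Lemma 8.** *Let $z_1,\dots,z_n$ be i.i.d., and let $\xi,\xi_1,\dots,\xi_n$ be i.i.d. symmetric random vectors independent of them. Suppose that, for all $u,u',z$,*
$$|g(u,z)-g(u',z)|\le\mathbb E_\xi|\langle\xi,a(u,z)-a(u',z)\rangle|.$$
*Then, for every function $f$,*
$$\mathbb E\sup_u\Big[\mathbb E_zg(u,z)-\frac1n\sum_ig(u,z_i)-f(u)\Big]\le\mathbb E\sup_u\Big[\frac2n\sum_i\langle\xi_i,a(u,z_i)\rangle-f(u)\Big].$$

**Proof.** Symmetrization, with $f$ split equally between the two samples, bounds the left side by $\mathbb E\sup_u[\frac2n\sum_i\varepsilon_ig(u,z_i)-f(u)]$. We now replace the summands one at a time. Condition on the data and on all other noise variables, and collect the remaining terms into a function $F$. Omitting $z_i$ and the factor $2/n$,
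$$
\begin{aligned}
2\,\mathbb E\sup_u[F(u)+\varepsilon g(u)]&=\sup_{u,u'}\,[F(u)+F(u')+g(u)-g(u')]\\
&\le\mathbb E\sup_{u,u'}\,[F(u)+F(u')+|\langle\xi,a(u)-a(u')\rangle|].
\end{aligned}
$$
Exchanging $u$ and $u'$ shows that the absolute value can be dropped. Since $\xi$ is symmetric, the right side then equals $2\,\mathbb E\sup_u[F(u)+\langle\xi,a(u)\rangle]$. ∎

**Proof of Lemma 1.** Let $S=\frac1n\sum_i\varepsilon_ix_i$ and $S'=\frac1n\sum_i\varepsilon'_ix_i$. Both have mean squared norm at most $R^2/n$.

(a) Lemma 8 with $\xi=\varepsilon$ and $a(w,z)=L\langle x,w-u\rangle$ gives
$$\mathbb E\sup_w\big[\mathcal R_\mu(w)-\mathcal R_Z(w)-c\|w-u\|^2\big]\le\mathbb E\sup_w\big[2L\langle S,w-u\rangle-c\|w-u\|^2\big]\le\frac{L^2R^2}{cn}.$$

(b) Define
$$F=\sup_w\big[\|\nabla\mathcal R_\mu(w)-\nabla\mathcal R_Z(w)\|-c\|w-u\|^2\big]\ge0.$$
Consider $g((w,v),z)=\ell'(\langle x,w\rangle,y)\langle x,v\rangle$ for $\|v\|\le1$. Its increments are at most $\beta R|\langle x,w-\tilde w\rangle|+L|\langle x,v-\tilde v\rangle|$. For reals $b,b'$ we have $|b|+|b'|\le2\,\mathbb E|\varepsilon b+\varepsilon'b'|$. Hence Lemma 8 applies with $\xi=(\varepsilon,\varepsilon')$ and $a=(2\beta R\langle x,w-u\rangle,\,2L\langle x,v\rangle)$, and it gives
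$$\mathbb EF\le\mathbb E\sup_{w,v}\big[4\beta R\langle S,w-u\rangle+4L\langle S',v\rangle-c\|w-u\|^2\big]\le\frac{4\beta^2R^4}{cn}+\frac{4LR}{\sqrt n}.$$
Changing one point of $Z$ changes $F$ by at most $2LR/n$. The variance of $F$ is therefore at most $\frac n4(2LR/n)^2=L^2R^2/n$ [17, Cor. 3.2].

The gradient error at the random point $w$ is at most $F+c\|w-u\|^2$. Its $L_2$ norm is thus at most $5LR/\sqrt n+4\beta^2R^4/(cn)+cr^2$. Optimizing over $c$ gives the claim. ∎

**Proof of Thm. 3.** Let $\psi_t(M)$ be the $t$-th query loss, so that $\mathbb E\,\psi_t(M)=\mathcal E_\rho(\tau_M)$. Let $P_t$ be the orthogonal projection onto the span of $x'_t$ and the inputs of $Z_t$. It has rank at most $n+1$, and
$$A(\theta,Z_t)=A(P_t\theta,Z_t)+(I-P_t)\theta.$$
Therefore, for a standard Gaussian vector $\xi$,
$$|\psi_t(M)-\psi_t(M')|\le LR\|P_t(M-M')\Phi(s_t)\|=\sqrt{\pi/2}\,LR\;\mathbb E_\xi|\langle\xi,P_t(M-M')\Phi(s_t)\rangle|.$$
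Applying Lemma 8 across the $T$ tasks,
$$\mathbb E\sup_{\|M\|_F\le B}\Big[\mathcal E_\rho(\tau_M)-\frac1T\sum_t\psi_t(M)\Big]\le\frac{\sqrt{2\pi}LRB}{T}\,\mathbb E\Big\|\sum_tP_t\xi_t\Phi(s_t)^\top\Big\|_F\le3LRB\sqrt{\frac{n+1}T}.$$
The empirical objective at $\hat M$ is at most its value at $M_*$, whose expectation is $\mathcal E_\rho(\tau_{M_*})$. Thm. 2 completes the proof. ∎

## B Proof of Thm. 4

We take $s\in\{\pm1\}^2$, $\Phi(s)=s/\sqrt2$ and $x=1$. Fix $Y>0$ and $0<\alpha\le1/8$. For $\sigma\in\{\pm1\}$, let $\mu_\sigma$ give the labels $\sigma(Y+\nu)$ and $-\sigma(Y+\nu)$ the probabilities $(1+\alpha)/2$ and $(1-\alpha)/2$.

The risk of $\mu_\sigma$ has slope $-\sigma\alpha$ on $(-Y,Y)$. It is minimized at $\sigma t_0$, where $t_0=Y+2\alpha\nu/(1+\alpha)$. By convexity, a prediction with $\sigma\hat y\le0$ has excess risk at least $\alpha Y$.

The Kullback–Leibler divergence between $\mu_+$ and $\mu_-$ is $\alpha\log\frac{1+\alpha}{1-\alpha}\le3\alpha^2$. By Pinsker's inequality, at most $1/(64\alpha^2)$ independent points give total variation distance at most $1/6$. Any test based on them then has average error at least $5/12$.

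**Part (ii).** Let $\sigma$ be uniform, $s$ constant, $Y=V/4$ and $\alpha=1/(8\sqrt n)$. Then $t_0\le V$, so $M_*=0$ shows that the environment is in $\mathcal P(V,B)$. Only the test task's own $n$ points carry information about its sign. The excess risk is therefore at least $\frac5{12}\alpha Y\ge V/(200\sqrt n)$.

**Part (i).** Let $Y=B/4$ and $\alpha=1/(8\sqrt{n+mT})$, so that $t_0\le B/2$. Draw $\sigma$ uniformly and $Z\sim\mu_\sigma^n$. Then draw a decoy $\tilde\sigma$ from the posterior of $\sigma$ given $Z$, independently of $\sigma$ given $Z$. Define $\rho_1$ by $s=(\sigma,\tilde\sigma)$ and $\rho_2$ by $s=(\tilde\sigma,\sigma)$. In $\rho_i$, the matrix $M_*=\sqrt2\,t_0e_i^\top$ recovers $w_\mu$ exactly, so $\rho_i\in\mathcal P(0,B)$.

Given $Z$, the variables $\sigma$ and $\tilde\sigma$ are i.i.d. Hence $(s,Z)$ has the same law under $\rho_1$ and $\rho_2$. Only the $mT$ query points distinguish the two environments, so the laws of the meta-training data are within total variation distance $1/6$.

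Let $p=\mathbb P(\sigma=1\mid Z)$. The Bayes error for testing $\sigma$ from $Z$ is at least $5/12$, so
$$\mathbb P(\sigma\ne\tilde\sigma)=\mathbb E[2p(1-p)]\ge\mathbb E\min\{p,1-p\}\ge\tfrac5{12}.$$
Condition on a test pair $(s,Z)$ in which the two coordinates of $s$ differ. The correct signs under $\rho_1$ and $\rho_2$ are then opposite. Averaged over the two environments, the probability that $\sigma\hat y\le0$ is at least $5/12$. Thus one environment has excess risk at least $(5/12)^2\alpha Y\ge B/(200\sqrt{n+mT})$. ∎

## C Proof of Thm. 5

### C.1 Encrypting a slack

The next lemma turns an LWE pair into a vector whose inner product with a secret key is a nonnegative number, which we use as a slack. Expressing lattice decryption through a quadratic polynomial goes back to Klivans and Sherstov [18]. We also need the law of the slack to be independent of the key.

Let $p=(1+\kappa q)^2$, $H=64(\kappa+1)^2$ and $\epsilon=1/(\kappa+2)$.

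**Lemma 9.** *There are vectors $\mathbf v\in\{0,1\}^p$, determined by $v$, and an efficient randomized map $\mathrm{Enc}$. It takes a bit $b$ and a pair $(a,\zeta)\in\mathbb Z_q^\kappa\times\mathbb Z_q$ to a vector $\phi\in[-H,H]^p$, and has the following properties.*

*(a) If the pair is uniform, the law of $\phi$ does not depend on $b$.*

*(b) If the pair is an LWE pair with secret $v$, then $r=\langle\mathbf v,\phi\rangle$ has an efficiently samplable law $Q_b$ that does not depend on $v$. This law is supported on $q^{-2}\mathbb Z\cap[0,H]$, and*
$$Q_1([4,H])=1,\qquad Q_0([0,1])\ge\epsilon .$$

**Proof.** Write $[\cdot]$ for the residue modulo $q$ in $\{0,\dots,q-1\}$. Draw $u$ uniformly from $\mathbb Z_q^\kappa$ and $J$ uniformly from $\{-1,0,\dots,\kappa\}$. Let $\zeta'=[\zeta+\sum_iu_i+b\lfloor q/2\rfloor]$. With indices $i\le\kappa$ and $t\in\mathbb Z_q$, set
$$\bar a=\big(\zeta'+qJ,\ (-[a_it+u_i])_{i,t}\big),\qquad \bar v=\big(1,\ (\mathbf 1\{v_i=t\})_{i,t}\big).$$
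Define $\phi=64q^{-2}\,\bar a\otimes\bar a$ and $\mathbf v=\bar v\otimes\bar v$.

For a uniform pair, $\zeta'$ is uniform and independent of $(a,u,J)$. This proves (a).

For an LWE pair with noise $\xi$, let $S=\sum_i[a_iv_i+u_i]$. Then $r=(8D/q)^2$, where
$$D=\langle\bar v,\bar a\rangle=\big[S+\xi+b\lfloor q/2\rfloor\big]+qJ-S .$$
For every $v$, the variable $S$ is a sum of $\kappa$ independent uniform residues and is independent of $(\xi,J)$. Hence the law of $D$ is efficiently samplable and does not depend on $v$. Also $|D|\le(\kappa+1)q$, so $r\le H$.

Finally, $D\equiv\xi+b\lfloor q/2\rfloor\pmod q$. If $b=1$, then $|D|\ge\lfloor q/2\rfloor-q/8\ge q/4$, so $r\ge4$. If $b=0$, then $J=\lfloor(S+\xi)/q\rfloor$ with probability $\epsilon$. In that event $D=\xi$, so $r\le1$. ∎

### C.2 The environments

Set $N=2n$, $W=16NH/\epsilon$ and $F=W+H+3$. Let $\Gamma=q^{-2}\mathbb Z\cap[0,W)$, and let $e_0,\dots,e_N$ be the standard basis of $\mathbb R^{N+1}$.

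**Tasks.** Draw a uniform sign $\sigma$. Independently for $j=1,\dots,N$, draw a uniform sign $\omega_j$ and a uniform point $c_j\in\Gamma$. Let $\phi_j$ be the output of $\mathrm{Enc}$ on the bit $b_j=\mathbf 1\{\omega_j=\sigma\}$ and a fresh LWE pair. Put
$$r_j=\langle\mathbf v,\phi_j\rangle,\qquad o_j=c_j-\omega_j(r_j-2),\qquad w^\circ=(2\sigma,o_1,\dots,o_N).$$
A point of the task $\mu$ is generated as follows.

- With probability $1-2^{-\kappa}$ it is *regular*. We draw $j$ uniformly and set $x=e_0+e_j$. The label is $c_j+\omega_j\nu$ or $-\omega_jF$, with equal probabilities.
- Otherwise, we draw $i$ uniformly from $\{0,\dots,N\}$ and set $(x,y)=(e_i,w^\circ_i)$. These rare points serve only to make the risk minimizer unique.

Let $f_j(t)$ be the risk of predicting $t$ at the input $e_0+e_j$. We have $h_\nu(u)\ge|u|-\nu/2$, with equality when $|u|\ge\nu$. It follows that $f_j$ is minimal on the interval with endpoints $c_j$ and $-\omega_j(F-\nu)$, and that for every $t$,
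$$f_j(t)-\min f_j\ge\omega_j(t-c_j)-\nu. \tag{2}$$

The prediction of $w^\circ$ at this input is $t_j=2\sigma+o_j$. It satisfies $|t_j|\le F-\nu$. By Lemma 9(b), it also satisfies
$$\omega_j(c_j-t_j)=r_j-2-2\omega_j\sigma\ge0 .$$
Thus $t_j$ minimizes $f_j$, and $w^\circ$ is optimal at every input. The rare points make it the unique minimizer, so $w_\mu=w^\circ$.

**Side information.** Draw $Z\sim\mu^n$, and let $I$ be the set of $j$ such that $e_0+e_j$ occurs in $Z$. The side information consists of $N$ blocks in $\mathbb R^{1+p}$:
$$s^{(j)}=\begin{cases}(c_j+2\omega_j,\ -\omega_j\phi_j)&\text{if } j\in I,\\ (o_j,\ 0)&\text{if } j\notin I.\end{cases}$$
It depends on $Z$ only through $I$. In both cases $\langle(1,\mathbf v),s^{(j)}\rangle=o_j$.

Let $\Phi(s)=s/K$, where $K$ is a polynomial upper bound on $\|s\|$. Let $M_*$ have row $0$ equal to zero, and row $j$ equal to $K(1,\mathbf v)$ on block $j$ and zero elsewhere. Then $\tau_{M_*}(s)=(0,o_1,\dots,o_N)$, which is at distance $2$ from $w_\mu$. Hence $\rho_v\in\mathcal P(2,B)$ with $B=K\sqrt{N(p+1)}$.

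### C.3 The reduction

Fix a polynomial-time meta-learner. Let $\mathcal B$ be the event that the test input is $e_0+e_j$ for some $j\notin I$, and that
$$\omega_j=-\sigma,\qquad r_j\le1,\qquad \sigma(\hat y-o_j)\le0 .$$
On $\mathcal B$ we have $\omega_j(\hat y-c_j)=\omega_j(\hat y-o_j)-r_j+2\ge1$. By (2), the excess risk at the test input is then at least $1/2$. It is nonnegative at every input, so the meta-learner's excess risk is at least $\mathbb P(\mathcal B)/2$.

We construct a distinguisher for Asm. 2. It simulates each training task, and the test task, as follows.

1. Draw $\sigma$ and all the $\omega_j,c_j$.
2. Generate $Z$ and any query or test points as regular points. This uses only the $\omega_j$ and $c_j$, and it determines $I$.
3. For $j\in I$, compute $\phi_j$ by applying $\mathrm{Enc}$ to $b_j$ and a fresh input pair.
4. For $j\notin I$, draw $r_j\sim Q_{b_j}$ and compute $o_j$.

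These steps produce $s$ without knowledge of $v$. The distinguisher runs the meta-learner and accepts if $\mathcal B$ occurs. It can check this because $\mathcal B$ involves $r_j$ and $o_j$ only for an index $j\notin I$.

**LWE pairs.** By Lemma 9(b), the simulation has the law of $\rho_v$, except that rare points are omitted. Only polynomially many points are drawn. The acceptance probability is therefore $\mathbb P(\mathcal B)$, averaged over $v$, up to a negligible error.

**Uniform pairs.** In the test task, a variable $c_j$ with $j\notin I$ enters only through $o_j$. Given $(\sigma,\omega_j,r_j)$, the variable $o_j$ is a uniform point of $\Gamma$ shifted by a grid element of size at most $H$. Replace all these $o_j$ with independent uniform points of $\Gamma$. This changes the acceptance probability by at most $NH/W=\epsilon/16$.

By Lemma 9(a), the vectors $\phi_j$ with $j\in I$ are independent of the bits $b_j$. After the replacement, and given $I$, the meta-learner's entire view is thus independent of $\sigma$ and of $(\omega_j,r_j)_{j\notin I}$. We obtain three bounds:

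- The test index lies outside $I$ with probability at least $1/2$, since $|I|\le N/2$.
- Given this and the view, $\sigma(\hat y-o_j)\le0$ with probability at least $1/2$.
- Given also $\sigma$, the event $\{\omega_j=-\sigma,\ r_j\le1\}$ has probability $Q_0([0,1])/2\ge\epsilon/2$.

The acceptance probability on uniform pairs is therefore at least $\epsilon/8-\epsilon/16=\epsilon/16$.

By Asm. 2, the two acceptance probabilities differ negligibly. For all large $\kappa$, the average excess risk is consequently at least
$$\frac{\epsilon}{40}=\frac1{40(\kappa+2)}\ge\frac{2\sqrt2}{\kappa^2}\ge LRV\,n^{-\delta}.\qquad∎$$

## D Proofs of the statements in Sec. 5

In both proofs we fix a round $t$ and mostly omit its index. We write $\theta^*=\tau_{M_*}(s)$ and $D_t=\|M_t-M_*\|_F^2$, so that $D_1\le B^2$. Since $M_t$ is independent of the $t$-th task,
$$\mathbb E[\mathcal R_\mu(w)-\mathcal R_\mu(w_\mu)]=\mathbb E\,\mathcal E_\rho(\tau_{M_t})-\mathcal E^*_\rho .$$
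It therefore suffices to average bounds on the left side over $t$.

### D.1 Proof of Thm. 6

Let $G=\nabla\mathcal R_\mu(w)$ and $\hat G=\nabla\mathcal R_Z(w)=\lambda(\theta-w)$. By convexity,
$$\mathcal R_\mu(w)-\mathcal R_\mu(w_\mu)\le\langle G,\theta-\theta^*\rangle+\langle G,\theta^*-w_\mu\rangle-\frac1\lambda\langle G,\hat G\rangle .$$
We bound the second term by $\|G\|^2/(4\lambda)+\lambda\|\theta^*-w_\mu\|^2$. For the third, we use $-2\langle G,\hat G\rangle\le\|G-\hat G\|^2-\|G\|^2$. This gives
$$\mathcal R_\mu(w)-\mathcal R_\mu(w_\mu)\le\langle G,\theta-\theta^*\rangle+\lambda\|\theta^*-w_\mu\|^2+\frac{\|G-\hat G\|^2}{2\lambda}-\frac{\|G\|^2}{4\lambda}. \tag{3}$$

**The first term.** Given the past and $(\mu,s,Z)$, the query gradient $g$ has mean $G$ and second moment at most $\|G\|^2+L^2R^2/m$. The projected update satisfies $D_{t+1}\le D_t-2\gamma\langle g,\theta-\theta^*\rangle+\gamma^2\|g\|^2$. Since $\gamma\le1/(2\lambda)$,
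$$\mathbb E\langle G,\theta-\theta^*\rangle\le\frac{\mathbb E[D_t-D_{t+1}]}{2\gamma}+\frac{\mathbb E\|G\|^2}{4\lambda}+\frac{\gamma L^2R^2}{2m}. \tag{4}$$

**The gradient error.** We have $w_\mu=A(w_\mu+\nabla\mathcal R_Z(w_\mu)/\lambda,\,Z)$. Since $A$ is $1$-Lipschitz and $\|\theta\|\le B$,
$$\|w-w_\mu\|\le B+\|w_\mu\|+\|\nabla\mathcal R_Z(w_\mu)\|/\lambda .$$
Given $\mu$, the vector $\nabla\mathcal R_Z(w_\mu)$ is an average of $n$ independent centred vectors of norm at most $LR$. Expanding its fourth moment gives the bound $3(LR)^4/n^2$. The last term above therefore has $L_4$ norm at most $2LR/(\lambda\sqrt n)\le\bar V/2\le B$.

Conditionally on $\mu$, Lemma 1(b) now applies with $u=w_\mu$ and $r=2B+\|w_\mu\|$. Moreover, $(\mathbb E\|w_\mu\|^2)^{1/2}\le B+V\le2B$. Hence
$$\big(\mathbb E\|G-\hat G\|^2\big)^{1/2}\le\frac{5LR+16\beta R^2B}{\sqrt n}\le\frac{5\Lambda}{\sqrt n}. \tag{5}$$

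**Conclusion.** Combine (3)–(5) and average over $t$. The excess risk is at most
$$\frac{B^2}{2\gamma T}+\frac{\gamma L^2R^2}{2m}+\lambda V^2+\frac{25\Lambda^2}{2\lambda n}\le\lambda\bar V^2+\frac{25\Lambda^2}{2\lambda n}+\frac{LRB}{\sqrt{mT}}\le\frac{8\Lambda\bar V}{\sqrt n}+\frac{LRB}{\sqrt{mT}}.$$
The claim follows from $\bar V\le V+B/\sqrt T$, $m\le n$ and $LR\le\Lambda$. ∎

### D.2 Proof of Thm. 7

Let $a=\theta-w$, $b=\theta-\theta'$ and $b^*=\tau_{M_*}(s)-\tau_{M_*}(s')$. Since $\|H_t\|_F\le\|a\|+\|b\|$, the update gives
$$\langle a,\theta-\theta^*\rangle+\tfrac12\langle b,b-b^*\rangle=\langle H_t,M_t-M_*\rangle\le4(D_t-D_{t+1})+\tfrac18\|a\|^2+\tfrac18\|b\|^2 .$$
Since $\lambda a\in\partial\mathcal R_Z(w)$,
$$\frac{\mathcal R_Z(w)-\mathcal R_Z(w_\mu)}\lambda\le\langle a,w-w_\mu\rangle\le\langle a,\theta-\theta^*\rangle+\tfrac12\|\theta^*-w_\mu\|^2-\tfrac12\|a\|^2 .$$
Together with $2\langle b,b-b^*\rangle\ge\|b\|^2-\|b^*\|^2$, these inequalities yield
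$$\frac{\mathcal R_Z(w)-\mathcal R_Z(w_\mu)}\lambda\le4(D_t-D_{t+1})+\tfrac12\|\theta^*-w_\mu\|^2+\tfrac14\|b^*\|^2-\tfrac38\|a\|^2-\tfrac18\|b\|^2. \tag{6}$$

The negative terms pay for the generalization error. Condition on $(M_t,\mu)$, and let $u$ be the conditional mean of $\theta$. Then $u$ does not depend on $Z$. Since $\theta$ and $\theta'$ are conditionally i.i.d., $\mathbb E\|\theta-u\|^2=\frac12\mathbb E\|b\|^2$, and so $\mathbb E\|w-u\|^2\le2\,\mathbb E\|a\|^2+\mathbb E\|b\|^2$. Lemma 1(a) with $c=\lambda/8$ gives
$$\frac{\mathbb E[\mathcal R_\mu(w)-\mathcal R_Z(w)]}\lambda\le\tfrac14\mathbb E\|a\|^2+\tfrac18\mathbb E\|b\|^2+\frac{8L^2R^2}{\lambda^2n}. \tag{7}$$

For the comparator, $\mathbb E\|b^*\|^2=2\,\mathbb E\|\theta^*-\mathbb E[\theta^*\mid\mu]\|^2\le2V^2$, because $w_\mu$ is a function of $\mu$. Add (7) to the expectation of (6), multiply by $\lambda$ and average over $t$. The excess risk is at most
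$$\lambda\Big(V^2+\frac{4B^2}T\Big)+\frac{8L^2R^2}{\lambda n}\le\frac{6LR\tilde V}{\sqrt n}\le\frac{6LRV}{\sqrt n}+\frac{12LRB}{\sqrt{nT}}.\qquad∎$$
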